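\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
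\DeclareMathOperator{\osc}{osc}

\title{Stein Self-Repulsion at Low Temperature:\\ An Eyring--Kramers Law with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein self-repulsive Langevin dynamics pushes a chain away from a window of its own past, and has been reported to leave local modes sooner than Langevin dynamics. We compute its effect on barrier crossing. For a double-well target at temperature $\eps\to0$ and a window of polynomial length $L$ with $\eps L\to\lambda\in(0,\infty]$, the transition time is asymptotically exponential. Its rate is the Eyring--Kramers rate of Langevin dynamics multiplied by $e^{-\kappa/\lambda}$, where $\kappa$ is an explicit quadratic form in the kernel embedding of the minimum energy path. The law holds in every dimension and for every repulsion strength. It shows that the repulsion \emph{delays} escape if its strength is at most one or its kernel is narrow. It also shows that windows of order $1/\eps$ distort the weights of the modes, while longer windows give the right weights and no gain in crossing rate. The law extends to general windows and matrix kernels, including score-repellent dynamics with constant gain.
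\end{abstract}

\section{Introduction}

When a target $\rho^*\propto e^{-V/\eps}$ has well separated modes, the cost of sampling it is governed by rare transitions between them. For Langevin dynamics these transitions are described by the Eyring--Kramers law, which gives both the exponential order of the waiting time and the constant in front of it.

A popular remedy is to make the chain avoid places that it has already visited. Metadynamics \citep{laio} does so by changing the potential, and its output has to be reweighted. \citet{ye} proposed Self-Repulsive Langevin dynamics (SRLD), in which the force is the Stein variational gradient \citep{liu} of a window of past samples. This force vanishes when the past samples follow the target. Other self-repellent samplers have since been designed for finite spaces \citep{doshi,ding} and for general spaces \citep{hu}, with guarantees on the error of long time averages.

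It is natural to ask whether Stein repulsion shortens the wait for a transition. \citet{ye} observe earlier mode discovery on a Gaussian mixture, but their convergence guarantee requires a strongly convex potential and weak repulsion. Intuition points both ways. A repulsive force ought to expel the chain from a mode where it has stayed for long. On the other hand, samples from a single isolated mode already satisfy Stein's identity almost exactly \citep{wenliang}, so there may be no force left.

In this work we answer the question for smooth double wells. Let $\alpha$ be the repulsion strength and $L$ the length of the window. We prove that, when $\eps L\to\lambda\in(0,\infty]$,
\begin{equation}\label{eq:headline}
\frac{\text{escape rate of SRLD}}{\text{escape rate of Langevin dynamics}}\longrightarrow e^{-\kappa/\lambda},
\qquad
\kappa=\frac{\alpha}{2}\,\|J\|_{\cH}^2-\frac{\alpha^2}{1+\alpha}\,|J(m)|^2 .
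\end{equation}
Here $m$ is the starting minimum, and $J$ is the embedding, in the Hilbert space $\cH$ of the kernel, of the minimum energy path from $m$ to the saddle.

The formula has three consequences. First, self-repulsion is often self-trapping: $\kappa>0$ for every double well if $\alpha\le1$, and for every $\alpha$ if the kernel is narrow. Second, strong repulsion with a wide kernel does accelerate escape. Third, the two wells have different values of $\kappa$ in general, so the chain weights them wrongly. This bias disappears when $L\gg1/\eps$, and the acceleration disappears with it.

The rigorous exit-time results that we know for self-interacting and delay diffusions identify only the exponential order of the waiting time, and at that precision \eqref{eq:headline} is invisible. To our knowledge, this is the first Eyring--Kramers law with a sharp constant for a self-repellent sampler.

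\section{Background: Metastability \& Stein Self-Repulsion}\label{sec:background}

We recall the classical law and the algorithm that we compare with it.

\paragraph{The Eyring--Kramers Law}
Let $V:\R^d\to\R$ have two minima $m_1,m_2$ and one saddle $z$, as in Assumption~\ref{asm:V} below. Put $\Delta_i=V(z)-V(m_i)$, and let $-\mu$ be the negative eigenvalue of $\nabla^2V(z)$. Fix $0<u_0<\min_i\Delta_i$, and let $\cN_i$ be the component of $\{V\le V(m_i)+u_0\}$ that contains $m_i$. Start the Langevin dynamics $dX_t=-\nabla V(X_t)\,dt+\sqrt{2\eps}\,dB_t$ at $m_i$, and let $\tau$ be its hitting time of $\cN_{3-i}$. Then, as $\eps\to0$,
\begin{equation}\label{eq:EK}
r_i\,\tau\ \Rightarrow\ \mathrm{Exp}(1),
\qquad
r_i=\frac{\mu}{2\pi}\sqrt{\frac{\det\nabla^2V(m_i)}{|\det\nabla^2V(z)|}}\;e^{-\Delta_i/\eps};
\end{equation}
see \citet{day,begk,bgk}. The law is usually stated for transitions towards a deeper minimum. This is no restriction, since $V$ can be changed inside the target set without changing $\tau$.

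\paragraph{Self-Repulsive Langevin Dynamics}
For a target proportional to $e^{-U}$, the update of \citet{ye} is
\[
\theta_{k+1}=\theta_k-\eta\nabla U(\theta_k)
+\frac{\eta\alpha}{M}\sum_{j=1}^M\Big[-K(\theta_{k-jc_\eta},\theta_k)\nabla U(\theta_{k-jc_\eta})+\nabla_1K(\theta_{k-jc_\eta},\theta_k)\Big]+\sqrt{2\eta}\,e_k .
\]
Here $K$ is a positive definite kernel, $c_\eta$ is a thinning factor and the $e_k$ are standard Gaussian vectors. The first term in the bracket is called confining and the second repulsive. The window is initially filled by a run of Langevin dynamics.

\section{Stein Self-Repulsion at Low Temperature}\label{sec:model}

Take $U=V/\eps$ and measure time by $t=k\eta/\eps$. We work with the continuous-time form of the update, which corresponds to $\eta\to0$ with $c_\eta$ and the window length $L=Mc_\eta\eta/\eps$ held fixed:
\begin{align}
dX_t&=\big[-\nabla V(X_t)+F_t(X_t)\big]dt+\sqrt{2\eps}\,dB_t,\label{eq:sde}\\
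F_t(x)&=\frac{\alpha}{L}\int_{t-L}^t\big[-K(X_s,x)\nabla V(X_s)+\eps\nabla_1K(X_s,x)\big]ds .\label{eq:force}
\end{align}
The initial condition is a history $(X_s)_{s\le0}$.

The \emph{minimum energy path} $\gamma=\gamma^{i}$ is the solution of $\dot\gamma=\nabla V(\gamma)$ with $\gamma_{-\infty}=m_i$ and $\gamma_{+\infty}=z$. Its kernel embedding, as used for currents in shape analysis \citep{vaillant}, is the vector field
\[
J_i(x)=\int_\R K(\gamma_t,x)\,\dot\gamma_t\,dt,
\qquad
\|J_i\|_\cH^2=\iint_{\R^2}K(\gamma_s,\gamma_t)\,\dot\gamma_s\cdot\dot\gamma_t\,ds\,dt .
\]
It depends only on the oriented curve. We define
\begin{equation}\label{eq:kappa}
\kappa_i=\underbrace{\frac{\alpha}{2}\,\|J_i\|_\cH^2}_{\text{Drag}}
-\underbrace{\frac{\alpha^2}{1+\alpha}\,|J_i(m_i)|^2}_{\text{Fluctuation}} .
\end{equation}

\paragraph{Origin of the Two Terms}
The following explanation is heuristic; the proof is in the appendix. A force $F$ of order $\eps$ multiplies the escape rate by $\exp(\eps^{-1}\int_\gamma F\cdot dx)$. While the chain climbs, the window records the slope, and the confining term pulls the chain back. This gives the drag. The older samples lie near $m_i$. Their repulsive term alone would multiply the rate by $\exp(\alpha[1-K(m_i,z)])$, but by Stein's identity the mean of their confining term cancels it. What remains is a slowly varying centered Gaussian force of size $\sqrt{\eps/L}$. Averaging the exponential over this force gives the second term.

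\paragraph{Remark}
The first step of this heuristic is the logarithmic susceptibility of \citet{smelyanskiy}, and the averaging of rates is familiar from fluctuating barriers \citep{doering}. \citet{dykman} study optimal escape paths under delayed friction. In our setting the chain generates the force itself, and the force has to be identified up to $o(\eps)$ over exponentially long times.

\paragraph{Remark}
Exponential orders of exit times are known for delay equations \citep{lipshutz} and for self-interacting diffusions \citep{aleksian}. \citet{chaudru} show that ordinary repulsive interactions can lower this order. Stein repulsion with a long window does not. Sharp constants have been obtained for non-reversible Markov diffusions \citep{bouchet,lee,nongibbs} and for slow periodic forcing \citep{berglund}. The constant of \citet{bouchet} contains a single integral along the escape path. Memory adds a double integral.

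\paragraph{An Illustrative Example}
Let $d=1$, $K(x,y)=e^{-(x-y)^2/\sigma}$ and $a=|z-m_i|$. With $\Theta(a)=\int_0^ae^{-u^2/\sigma}du$, formula \eqref{eq:kappa} becomes
\[
\kappa(a)=\alpha\int_0^a\Theta(u)\,du-\frac{\alpha^2}{1+\alpha}\Theta(a)^2,
\qquad
\kappa'(a)=\alpha\,\Theta(a)\Big[1-\frac{2\alpha}{1+\alpha}e^{-a^2/\sigma}\Big].
\]
Only the distance to the saddle matters, and the height of the barrier does not. For $\alpha\le1$ the function $\kappa$ is positive and increasing. For $\alpha>1$ it is negative up to a unique zero and positive afterwards. Since $\int_0^a\Theta>\Theta(a)^2$ at $a=1.4\sqrt\sigma$, no choice of strength helps once the saddle is that far away.

For every $\alpha$ we have $\kappa(a)\sim\alpha\sqrt{\pi\sigma}\,a/2$ as $a\to\infty$. Consider two wells of equal depth and curvature, so that the target gives each of them mass $1/2$ in the limit. If $\lambda<\infty$, Corollary~\ref{cor:odds} shows that SRLD can favor one of them by an arbitrarily large factor: it suffices to place that well far from the saddle.

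\section{Theoretical Analysis of the Transition Time}\label{sec:theory}

The process \eqref{eq:sde} is not Markovian in $X_t$ and has no explicit invariant law, so the potential theory behind \eqref{eq:EK} does not apply. We compare it with Langevin dynamics in three steps.
\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item We show that the force stays small until the transition, and that at typical times it equals an explicit Gaussian field up to $o(\eps)$.
\item Given the past, we compare the probability of a transition with its Langevin value by a change of measure along the escape path.
\item We average over the Gaussian field and obtain an integral equation for the law of the transition time.
\end{enumerate}

\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for convergence in law as $\eps\to0$, and $\ell=\log(1/\eps)$. We use the convention $1/\infty=0$.

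\subsection{Assumptions}

\begin{assumption}[Kernel]\label{asm:K}
$K(x,y)=\exp(-|x-y|^2/\sigma)$. The numbers $\sigma>0$ and $\alpha>0$ do not depend on $\eps$.
\end{assumption}

\begin{assumption}[Double Well]\label{asm:V}
$V$ is smooth, its derivatives of each order at least two are bounded, and $x\cdot\nabla V(x)\ge c|x|^2-C$ for some $c,C>0$. Its only critical points are two nondegenerate minima $m_1,m_2$ and a nondegenerate saddle $z$ of index one. The two gradient descent curves that leave $z$ end at $m_1$ and $m_2$.
\end{assumption}

\begin{assumption}[Window Length]\label{asm:L}
$\eps L\to\lambda\in(0,\infty]$, and $L\le\eps^{-C}$ for some $C$.
\end{assumption}

\begin{defi}[Calm History]
Let $p\ge1$. A measurable history is \emph{$p$-calm in well $i$} if $X_0\in\cN_i$, $\sup_{s\le0}|X_s|\le p$, and $L^{-1}\int_I|\nabla V(X_s)|^2ds\le\eps\ell^{2p}$ for every interval $I\subset(-\infty,0]$ of length $L$.
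\end{defi}

\paragraph{Remark}
The constant history $m_i$ is calm. So is, with probability tending to one, that history followed by a Langevin burn-in of length $L$; this is the case $F=0$ of Lemmas~\ref{lem:climb} and~\ref{lem:small}. We make no smallness assumption on $\alpha$, so the value $\alpha=10$ used by \citet{ye} is allowed.

\subsection{Main Theorems}

The proofs are given in Appendix~\ref{app}.

\begin{thm}[Eyring--Kramers Law with Memory]\label{thm:main}
Under Assumptions~\ref{asm:K}--\ref{asm:L}, fix $p$ and start \eqref{eq:sde}--\eqref{eq:force}, for each $\eps$, from any history that is $p$-calm in well $i$. Let $\tau$ be the hitting time of $\cN_{3-i}$. Then
\[
r_i\,e^{-\kappa_i/\lambda}\,\tau\ \Rightarrow\ \mathrm{Exp}(1).
\]
Moreover, there is $p'$ such that the history at time $\tau$ is $p'$-calm in the other well with probability tending to one.
\end{thm}

The last statement allows us to iterate. Start in well $1$, and let $\tau_1,\tau_2,\dots$ be the durations of the successive trips to $\cN_2$, back to $\cN_1$, and so on.

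\begin{cor}[Weights of the Modes]\label{cor:odds}
Under the same assumptions, the variables $r_1e^{-\kappa_1/\lambda}\tau_{2n-1}$ and $r_2e^{-\kappa_2/\lambda}\tau_{2n}$, $n\ge1$, converge jointly in law to independent $\mathrm{Exp}(1)$ variables. Consequently,
\[
\frac{\tau_1+\tau_3+\dots+\tau_{2n-1}}{\tau_2+\tau_4+\dots+\tau_{2n}}\bigg/\frac{\rho^*(\cN_1)}{\rho^*(\cN_2)}\ \longrightarrow\ e^{(\kappa_1-\kappa_2)/\lambda}
\]
in probability, as $\eps\to0$ and then $n\to\infty$.
\end{cor}

For $\lambda=\infty$ the odds of the modes are therefore correct, and the transitions are asymptotically those of Langevin dynamics, whatever the strength. For $\lambda<\infty$ the direction of the effect is given by the sign of $\kappa_i$.

\begin{prp}[Trapping and Acceleration]\label{prp:sign}
Let $V$ satisfy Assumption~\ref{asm:V}.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $\alpha\le1$, then $\kappa_i>0$ for every $\sigma$.
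\item There is $\sigma_0=\sigma_0(V)>0$ such that $\kappa_i>0$ for all $\sigma\le\sigma_0$ and all $\alpha>0$.
\item As $\sigma\to\infty$, $\kappa_i\to\frac{\alpha(1-\alpha)}{2(1+\alpha)}|z-m_i|^2$, which is negative for $\alpha>1$.
\end{enumerate}
\end{prp}

\section{Extension to General Windows and Kernels}\label{sec:general}

The proof uses neither the flat shape of the window nor the symmetry of the kernel. Consider \eqref{eq:sde} with
\begin{equation}\label{eq:general}
F_t(x)=\frac1L\int_{-\infty}^tw\Big(\frac{t-s}{L}\Big)\,\xi(x,X_s)\,ds,
\qquad
\xi(x,y)=-\sK(x,y)\nabla V(y)+\eps\,\mathrm{div}_y\sK(x,y),
\end{equation}
where $\sK(x,y)$ is a $d\times d$ matrix and the divergence is taken row by row. SRLD is the case $w=\alpha\one_{[0,1)}$, $\sK=K\,\mathrm{Id}$. Let $\hat w$ denote the Laplace transform of $w$.

\begin{assumption}[Stable Feedback]\label{asm:general}
$\sK$ is smooth and bounded, with bounded derivatives. The function $w:[0,\infty)\to\R$ is right-continuous, vanishes at infinity, and satisfies $\int e^{\beta u}|dw(u)|<\infty$ for some $\beta>0$. For $i=1,2$ and $\operatorname{Re}s\ge0$, the matrix $\mathrm{Id}+\hat w(s)\sK(m_i,m_i)$ is invertible.
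\end{assumption}

Let $h_i$ be the matrix-valued solution of $h_i+\sK(m_i,m_i)\,w*h_i=w\,\mathrm{Id}$. With $\gamma=\gamma^i$, put
\[
\sI_i=\iint_{s<t}\dot\gamma_t\cdot\sK(\gamma_t,\gamma_s)\dot\gamma_s\,ds\,dt,
\qquad
\sJ_i=\int_\R\sK(\gamma_t,m_i)^\top\dot\gamma_t\,dt .
\]

\begin{thm}[General Law]\label{thm:general}
Under Assumptions~\ref{asm:V}, \ref{asm:L} and~\ref{asm:general}, Theorem~\ref{thm:main} and Corollary~\ref{cor:odds} hold for the force \eqref{eq:general}, with
\[
\kappa_i=w(0)\,\sI_i-\int_0^\infty|h_i(u)^\top\sJ_i|^2\,du .
\]
\end{thm}

\begin{cor}[Three Designs]\label{cor:designs}
In the setting of Theorem~\ref{thm:general} the following hold.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $\sK=K\,\mathrm{Id}$, $w\not\equiv0$ and $\int_0^\infty w(u)\cos(\omega u)\,du\ge0$ for all $\omega$, then $\kappa_i>0$. In particular, exponential and triangular windows delay escape at every strength and bandwidth when $\lambda<\infty$.
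\item If $w(0)=0$, then $\kappa_i\le0$. A window that omits the most recent samples has no drag.
\item If $\sK(x,y)=\nabla^2V(x)$ and $w(u)=\alpha e^{-u}$, then $\kappa_i=-\alpha\Delta_i$.
\end{enumerate}
\end{cor}

Case (c) is the score-repellent Langevin dynamics of \citet{hu}, with constant gain $1/L$ in the running average of scores and with their strength parameter set to $\eps\alpha$. Its transition rates are asymptotically those of Langevin dynamics at the slightly higher temperature $\eps/(1-\alpha/L)$.

\section{Conclusion}

With a window of length at least of order $1/\eps$, Stein self-repulsion changes the rate of barrier crossing by an explicit constant. The constant balances a drag along the minimum energy path against fluctuations stored in the window, and it also determines the error in the weights of the modes. Our results concern continuous time and a fixed bandwidth. They do not cover the median bandwidth rule, thinning at a fixed spacing in time, or windows much shorter than $1/\eps$.

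\appendix
\section{Detailed Analysis}\label{app}

\subsection{Further Notation}

We work in the setting of Theorem~\ref{thm:general} with $i=1$, and drop this index from $m,\Delta,r,h,\sI,\sJ,\kappa$. Fix $a>0$ and the horizon $T=a/r$. Constants $c,C>0$ and terms $o(1)$ are uniform in the time indices and in the $p$-calm history, and $\eps$ is always small. Put $Y_t=X_t-m$, $v=V-V(m)$, $\sK_0=\sK(m,m)$ and
\[
\phi=\sqrt\eps\,\ell^{p+1},\qquad b=\phi^2\ell,\qquad S=\lceil\eps^{-1/100}\rceil,\qquad t_*=L\ell^2,\qquad t_1=4t_*+\eps^{-2}.
\]
Note that $b/\eps$ is a power of $\ell$, while $S$ exceeds every power of $\ell$.

Let $\cW$ be the component of $\{v<\Delta\}$ that contains $m$. It lies in the basin of $m$. Put $\cW(u)=\cW\cap\{v\le u\}$ and $\cB=\cW(b)$. Let $\cC$ be the compact set $\{V\le V(z)+2\Delta+4\}$, and let $\mathfrak d(y)$ be the distance from $y\in\R$ to the set of critical values. By nondegeneracy,
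\begin{equation}\label{eq:loj}
|\nabla V|\asymp\operatorname{dist}(\cdot,\{m_1,m_2,z\})\ \text{ and }\ \mathfrak d(V)\le C|\nabla V|^2\ \text{ on }\cC,
\qquad v(\Delta-v)\le C|\nabla V|^2\ \text{ on }\cW .
\end{equation}

For a vector field put $\|f\|=\sup|f|+\sup|Df|$, and let $Z_t=\|F_t\|/\eps$. Let $\zeta$ be the first time at which $X_t\in\cN_2\cup\partial\cC$ or $\|F_t\|=\phi$. Since $w$ has bounded variation and $L\ge c/\eps$, until $X$ leaves $\cC$ we have
\begin{equation}\label{eq:slow}
\|F_t-F_s\|\le C\eps\,|t-s| .
\end{equation}

\paragraph{The Linear Part of the Force}
The invertibility in Assumption~\ref{asm:general} extends to a half-plane $\operatorname{Re}s\ge-\beta'$, because $\hat w$ is analytic there and vanishes at infinity. The Paley--Wiener theorem \citep[Chapter~2]{gls} states that an integrable matrix kernel $k$ with $\det(\mathrm{Id}+\hat k)\ne0$ on $\operatorname{Re}s\ge0$ has an integrable resolvent. Apply it to $e^{\beta'u}w(u)\sK_0$. After decreasing $\beta$, we get that $h$ vanishes at infinity and $\int e^{\beta u}|dh(u)|<\infty$.

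Write $f_L(s)=f(s/L)/L$, and let convolutions run over $[0,t]$. Put $I_n=[t-(n+1)L,t-nL]\cap[0,t]$. For $f\in\{w,h\}$ and a continuous process $A$,
\begin{equation}\label{eq:conv}
|(f_L*A)_t|\le\frac CL\sum_{n\ge0}e^{-\beta n}\int_{I_n}|A_s|\,ds,
\qquad
|(f_L*dA)_t|\le\frac CL\sum_{n\ge0}e^{-\beta n}\osc_{I_n}A,
\end{equation}
the second by integration by parts. For bounded $A$, lags beyond $t_*$ contribute less than any power of $\eps$.

Put $\psi(x,y)=\xi(x,y)+\sK(x,m)\nabla V(y)$, and let $F^{\rm init}$ be the contribution of negative times to \eqref{eq:general}. Then
\begin{gather}
F_t=-\sK(\cdot,m)G_t+R_t,\qquad G=w_L*\nabla V(X),\qquad R=w_L*\psi(\cdot,X)+F^{\rm init},\label{eq:split}\\
\|\psi(\cdot,y)\|\le C\big(|y-m|\,|\nabla V(y)|+\eps\big),\qquad \|F_t^{\rm init}\|\le C\sqrt\eps\,\ell^pe^{-\beta t/L}.\label{eq:psi}
\end{gather}
With $U_t=R_t(X_t)-(\sK(X_t,m)-\sK_0)G_t$, equation \eqref{eq:sde} reads
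$\nabla V(X)\,dt=\sqrt{2\eps}\,dB-dY+(U-\sK_0G)\,dt$.
Convolving with $w_L$ and solving for $G$ gives the exact identity
\begin{equation}\label{eq:G}
G=\eps g-h_L*dY+h_L*U,\qquad g=\sqrt{2/\eps}\;h_L*dB .
\end{equation}
The process $g$ is centered Gaussian. For $s\le t$ and every interval $I$ of length $L$,
\begin{equation}\label{eq:gauss}
\E g_sg_t^\top=\frac{2}{\eps L}\int_0^{s/L}h(u)\,h\Big(u+\frac{t-s}{L}\Big)^{\!\top}du,
\qquad
\Prob\Big(\sup_I|g|>x\Big)\le Ce^{-cx^2}.
\end{equation}
The tail bound follows from \eqref{eq:conv}, because $\osc_{I_n}B/\sqrt L$ is sub-Gaussian and $\eps L\ge c$.

\subsection{Technical Lemmas}

A continuous path $x$ in $\cC$ is a \emph{$\delta$-orbit} if $|x_t-x_s+\int_s^t\nabla V(x_u)\,du|\le\delta$ whenever $0\le t-s\le2$. Put $\Psi(y)=\int_0^y\mathfrak d^{-1/2}$. This function is increasing and H\"older continuous of order $1/2$.

\begin{lem}[Approximate Orbits]\label{lem:orbit}
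Let $x$ be a $\delta$-orbit.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $1\le t-s\le2$, then $V(x_t)\le V(x_s)-c|\nabla V(x_s)|^2+C\delta^2$ and $\sup_{[s,t]}|\nabla V(x)|\le C(|\nabla V(x_s)|+\delta)$.
\item There is $C_0$ such that every step as in (a) that starts farther than $C_0\delta$ from the critical points lowers $V$ by at least $c|\nabla V(x_s)|^2$. For $\delta\le1/2$ there are at most $C\log(1/\delta)$ such steps in a row.
\item If $t-s\ge1$, then $c\int_s^t|\nabla V(x_u)|\,du\le\Psi(V(x_s))-\Psi(V(x_t))+C\delta(t-s)$.
\item If $x$ starts in a fixed compact subset of the basin of $m$ and $\delta$ is small, then $x$ stays within $C\delta$ of the gradient descent curve with the same starting point.
\end{enumerate}
\end{lem}

\begin{lem}[Shape of a Transition]\label{lem:shape}
For each $\eps$ let $x$ be a continuous path on $[s_0,s_2]$ from $\cB$ to $\cN_2$, with $s_2-s_0\le S$. Let $s_1$ be the first time at which $v(x)=\Delta-b$. Suppose that $x|_{[s_1,s_2]}$ and the time reversal of $x|_{[s_0,s_1]}$ are $\delta$-orbits, where $S\delta\to0$. Then, after a shift of time, $x\to\gamma$ locally uniformly and $\nabla V(x)\one_{[s_0,s_1]}\to\dot\gamma$ in $L^1(\R)$.
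\end{lem}

The next two lemmas use only \eqref{eq:slow} and $\|F\|\le\phi$. They therefore also apply to Langevin dynamics from any starting point in $\cC$.

\begin{lem}[Descent]\label{lem:descent}
For every stopping time $\varrho$ and every $s>0$,
\[
\Prob\big(\varrho+s<\zeta,\ X\notin\cB\text{ on }[\varrho,\varrho+s]\ \big|\ \cF_\varrho\big)\le2e^{-cs/\ell}.
\]
Moreover, with probability $1-o(1)$, the process started in $\cN_1$ stays in $\cW((u_0+\Delta)/2)$ until it reaches $\cB$ or $\zeta$ occurs.
\end{lem}

Let $\varrho\le\zeta$ be a stopping time with $X_\varrho\in\cB$, and let $\varrho_u$ be the first later time at which $v(X)=u$. We speak of a \emph{direct climb} if $\varrho_u$ is finite, $\varrho_u\le\zeta$, and $X\notin\cB$ on $[\varrho+1,\varrho_u]$.

\begin{lem}[Climbing]\label{lem:climb}
For $2b\le u\le\Delta-b$ and $s\ge0$,
\begin{align}
\Prob(\text{direct climb},\ \varrho_u-\varrho\ge s\mid\cF_\varrho)&\le\exp\big(-u/\eps+C\sqrt u\,Z_\varrho+\ell^C-s\big),\label{eq:climb}\\
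\Prob\big(\varrho_u\le\zeta\wedge(\varrho+s)\mid\cF_\varrho\big)&\le(s+1)\exp\big(-u/\eps+C\sqrt u\,\phi/\eps+\ell^C\big).\label{eq:climb2}
\end{align}
\end{lem}

\begin{lem}[The Force Stays Small]\label{lem:small}
There is an event $\Omega_0$ of probability at least $1-e^{-1/\eps}$ on which
\begin{equation}\label{eq:energy}
\frac1L\int_I|\nabla V(X_s)|^2ds\le C\phi^2
\end{equation}
for every interval $I\subset[0,\zeta\wedge T]$ of length at most $L$. Moreover, $\Prob(\zeta\le T,\ \zeta<\tau)\to0$.
\end{lem}

\begin{lem}[The Force at Typical Times]\label{lem:typical}
Let $t_1\le j\le T$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For every fixed $A>0$ there is $C$ such that $\E[e^{AZ_j};\,j<\zeta]\le\exp(\ell^C)$.
\item There is an $\cF_j$-measurable event $\cG_j\subset\{j<\zeta\}$ with $\Prob(\{j<\zeta\}\setminus\cG_j)\le e^{-cS^2}$ on which $|Y_j|\le\sqrt\eps S$, $Z_j\le CS^2$ and
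\[
\frac1L\int_{-\infty}^jw\Big(\frac{t-s}L\Big)\xi(x,X_s)\,ds=-\eps\,\sK(x,m)\,g_j+o(\eps),
\]
uniformly in $x\in\R^d$ and $t\in[j,j+2S]$.
\end{enumerate}
\end{lem}

\subsection{Proof of Main Theorems}

\subsubsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Last Visit to the Bottom}
For an integer $k\ge0$, let $E_k$ be the event that $\zeta=\tau<\infty$ and the last visit to $\cB$ before $\tau$ falls in $[k,k+1)$. These events are disjoint. Let $\varrho$ be the first visit to $\cB$ at or after $k$, and put $\varrho'=\varrho_{\Delta-b}$. On $E_k$ there is a direct climb from $\varrho$ to $\varrho'$, and $Z_\varrho\le Z_k+C$ by \eqref{eq:slow}. Since $Z_k\le\phi/\eps=o(1/\eps)$, \eqref{eq:climb} gives $\Prob(E_k)\le e^{-\Delta/(2\eps)}$. We may therefore ignore polynomially many values of $k$.

Let $t_1+S\le k\le T$ and $j=k-S$. If $E_k$ occurs and $\tau>k+S$, then either $\varrho'-\varrho\ge S/3$, or $X$ avoids $\cB$ for more than $S/3$ between $\varrho'$ and $\zeta$. Lemmas~\ref{lem:descent}, \ref{lem:climb} and~\ref{lem:typical}(a) give
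\[
\Prob(E_k,\ \tau>k+S)\le\exp(-\Delta/\eps+\ell^C-cS/\ell)=o(r).
\]
By \eqref{eq:climb}, Lemma~\ref{lem:typical} and the Cauchy--Schwarz inequality,
\[
\Prob(E_k\setminus\cG_j)\le e^{-\Delta/\eps+\ell^C}\,\E\big[e^{CZ_k};\ \{k<\zeta\}\setminus\cG_j\big]=o(r).
\]
By Lemmas~\ref{lem:descent} and~\ref{lem:small}, the event that $\tau\le T$ and no $E_k$ occurs has probability $o(1)$. Since $rT=a$, we conclude that
\begin{equation}\label{eq:sum}
\Prob(\tau\le T)=\sum_{t_1+S\le k\le T-S}\Prob\big(\cG_{k-S}\cap E_k\cap\{\tau\le k+S\}\big)+o(1).
\end{equation}

\paragraph{Change of Measure}
Fix $k$, condition on $\cF_j$, and assume that $\cG_j$ holds. Stop all paths at time $k+S$ or on reaching $\cN_2\cup\partial\cC$. By \eqref{eq:slow}, $\|F_t\|\le C\eps S^2<\phi$ until then. Hence $E_k\cap\{\tau\le k+S\}$ coincides with the following event $E$, which depends only on the path after time $j$: the stopped path ends in $\cN_2$, and its last visit to $\cB$ is in $[k,k+1)$.

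We compare three laws for the path started at $X_j$. The first is the true conditional law $\Prob_j$. The second is the Langevin law $\Prob^0$. The third, $\Q$, has drift $+\nabla V$ on $[\varrho,\varrho')$ and $-\nabla V$ at other times; we call its driving Brownian motion $\tilde B$. All drifts are bounded. By Girsanov's theorem, and It\^o's formula for $V(X)$, on $E$ we have
\begin{align*}
\frac{d\Prob^0}{d\Q}&=\exp\Big(-\frac{V(X_{\varrho'})-V(X_\varrho)}{\eps}+\int_\varrho^{\varrho'}\tr\nabla^2V(X_t)\,dt\Big)\le e^{-\Delta/\eps+CS},\\
\frac{d\Prob_j}{d\Prob^0}&=e^{W}\mathcal E,\qquad W=\frac1\eps\int_\varrho^{\varrho'}F_t(X_t)\cdot\nabla V(X_t)\,dt,
\end{align*}
where $\mathcal E$ is the stochastic exponential of $(2\eps)^{-1/2}\int F_t(X_t)\cdot d\tilde B_t$. This martingale has quadratic variation at most $C\eps S^5$. Thus $\E_\Q\mathcal E^2\le2$. Also $|W|\le CS^3$.

Let $\mathcal T$ be the event that $|\log\mathcal E|\le\eps^{1/4}$ and that $\tilde B$ oscillates by at most $S^2$ on every interval of length $2$. The exponential martingale inequality gives $\Q(\mathcal T^c)\le e^{-cS^4}$. By Cauchy--Schwarz,
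\begin{equation}\label{eq:wild}
\Prob_j(E\setminus\mathcal T)+\Prob^0(E\setminus\mathcal T)\le e^{-\Delta/\eps-cS^4}.
\end{equation}

\paragraph{Work Done by the Force}
On $E\cap\mathcal T$, the path after $\varrho$ satisfies the hypotheses of Lemma~\ref{lem:shape} with $\delta=\sqrt{2\eps}S^2$. That lemma applies to any choice of such paths, so its conclusion is uniform over them. In particular, $\int_\varrho^{\varrho'}|\nabla V(X_t)|\,dt\le C$.

Split the integral \eqref{eq:general} at the times $j$ and $\varrho$. The part before $j$ is given by Lemma~\ref{lem:typical}(b). On $[j,\varrho]$ we have $|Y|\le C\delta$ by Lemma~\ref{lem:orbit}(d), so this part is $O(S\delta/L)=o(\eps)$. After $\varrho$, the weight is $w(0)+o(1)$ and the divergence term contributes $O(\eps S/L)=o(\eps)$. Thus, for $\varrho\le t\le\varrho'$,
\[
\frac{F_t(x)}{\eps}=-\sK(x,m)g_j-\frac{w(0)}{\eps L}\int_\varrho^t\sK(x,X_s)\nabla V(X_s)\,ds+o(1).
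\]
Inserting this in $W$ and using Lemma~\ref{lem:shape}, we obtain on $E\cap\mathcal T$
\begin{equation}\label{eq:work}
\log\frac{d\Prob_j}{d\Prob^0}=-\sJ\cdot g_j-\frac{w(0)\,\sI}{\lambda}+o(1)(1+|g_j|).
\end{equation}

\paragraph{The Langevin Probability}
Let $q(x)$ be the probability of $E$ for Langevin dynamics started from $x\in\cC$ at time $k$, and put $q=0$ outside $\cC$. By \eqref{eq:climb}, $\sup q\le\exp(-\Delta/\eps+\ell^C)$.

Choose a strongly convex $\tilde V$ with bounded Hessian that equals $V$ near $m$, and let $\nu\propto e^{-\tilde V/\eps}$. Started from $X_j$ with the same noise, the Langevin dynamics for $V$ and $\tilde V$ stay near $m$ and agree until time $k$, except with probability $e^{-c/\eps}$. Reflection coupling \citep{lindvall} shows that the law of the second at time $k$ is within $e^{-cS}$ of $\nu$ in total variation. Hence
\begin{equation}\label{eq:qbar}
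\Prob^0(E)=\bar q+o(r),\qquad \bar q=\int q\,d\nu .
\end{equation}
The number $\bar q$ does not depend on $k$, on the history, or on the force.

\paragraph{Averaging}
Insert \eqref{eq:wild}--\eqref{eq:qbar} in \eqref{eq:sum}. Since $g_j$ has bounded exponential moments of every order,
\begin{equation}\label{eq:almost}
\Prob(\tau\le T)=\bar q\,\Big(e^{-w(0)\sI/\lambda}\ \E\sum_{t_1\le j<\zeta\wedge T}e^{-\sJ\cdot g_j}+o(T)\Big)+o(1).
\end{equation}
Put $\Xi_j=e^{-\sJ\cdot g_j}-\exp\big(\lambda^{-1}\int_0^\infty|h^\top\sJ|^2\big)$. By \eqref{eq:gauss}, for $j,j'\ge t_1$ we have $\E\Xi_j=o(1)$ and $|\mathrm{Cov}(\Xi_j,\Xi_{j'})|\le Ce^{-\beta|j-j'|/L}$.

Cut the indices into blocks of length $n=\lceil L/\eps\rceil$. The sum of $\Xi_j$ over each block has $L^2$ norm $o(n)$. The sum over the one incomplete block at $\zeta\wedge T$ is at most $(n\sum_{j\le T}\Xi_j^2)^{1/2}$ in absolute value, which has mean $O(\sqrt{nT})$. Therefore $\E|\sum_{t_1\le j<\zeta\wedge T}\Xi_j|=o(T)$. By Lemma~\ref{lem:small}, we may replace $\E[\zeta\wedge T]$ by $\E[\tau\wedge T]$ at a cost $o(T)$. With $P_\eps(a)=\Prob(r\tau\le a)$, equation \eqref{eq:almost} becomes
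\begin{equation}\label{eq:integral}
P_\eps(a)=\frac{\bar q}{r}\Big(e^{-\kappa/\lambda}\int_0^a\big(1-P_\eps(s)\big)\,ds+o(1)\Big)+o(1)\qquad\text{for every }a>0.
\end{equation}

Apply this first with $w=0$ and the constant history $m$. By \eqref{eq:EK}, $P_\eps(a)\to1-e^{-a}$ in that case, so $\bar q/r\to1$. In the general case, every subsequential pointwise limit $P$ of the monotone functions $P_\eps$ then solves $P(a)=e^{-\kappa/\lambda}\int_0^a(1-P)$. Hence $P(a)=1-\exp(-e^{-\kappa/\lambda}a)$, which is the claimed law.

\paragraph{Iteration}
On $\Omega_0\cap\{\zeta=\tau\le T\}$ the path stays in $\cC$ and satisfies \eqref{eq:energy}. The history at $\tau$ is then $p'$-calm in well $2$, with $p'=\max(p+2,\sup_{\cC}|x|)$. Letting $a\to\infty$ shows that this history is $p'$-calm with probability tending to one.

The limit law holds for every choice of calm histories, so it is uniform over them. The strong Markov property of the history process now gives, by induction, the joint convergence in Corollary~\ref{cor:odds}. Laplace's method gives $r_1\rho^*(\cN_1)/(r_2\rho^*(\cN_2))\to1$, and the law of large numbers gives the limit of the odds. \qed

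\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:odds}}

Take $w=\alpha\one_{[0,1)}$ and $\sK=K\,\mathrm{Id}$, so that $\sK_0=\mathrm{Id}$ and $h$ is scalar. We have $1+\hat w(0)=1+\alpha$. If $1+\hat w(s)=0$ with $s\ne0$ and $\operatorname{Re}s\ge0$, then $|s+\alpha|=|\alpha e^{-s}|\le\alpha$, which is impossible. So Assumption~\ref{asm:general} holds for every $\alpha>0$. By symmetry of $K$, $\sI=\frac12\|J\|_\cH^2$ and $\sJ=J(m)$.

It remains to compute $\int h^2$. Put $y(u)=1-\int_0^uh$ for $u\ge0$ and $y(u)=0$ for $u<0$. The equation for $h$ says that $h(u)=-y'(u)=\alpha\,(y(u)-y(u-1))$ for almost every $u>0$. Hence
\[
\frac{d}{du}\Big[y(u)^2+\alpha\int_{u-1}^uy^2\Big]=-\alpha\big(y(u)-y(u-1)\big)^2=-\frac{h(u)^2}{\alpha}.
\]
The bracket equals $1$ at $u=0$. Since $\int h=\alpha/(1+\alpha)$, we have $y(\infty)=1/(1+\alpha)$, and the bracket tends to $1/(1+\alpha)$. Thus $\int h^2=\alpha^2/(1+\alpha)$, and Theorem~\ref{thm:general} gives \eqref{eq:kappa}. \qed

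\subsubsection{Proof of Proposition~\ref{prp:sign}}

(a) The reproducing property gives $|J(m)|\le\|J\|_\cH$, with equality only if $J=K(m,\cdot)J(m)$. Convolution with a Gaussian is injective on finite vector measures, and $J$ is the embedding of a nonzero measure without atoms. So the inequality is strict. For $\alpha\le1$ we also have $\alpha^2/(1+\alpha)\le\alpha/2$.

(b) Near $m$ we have $\frac{d}{dt}|\gamma_t-m|\ge c|\dot\gamma_t|$. The part of $\gamma$ within distance $s$ of $m$ therefore has length at most $Cs$, and $|J(m)|\le C\sqrt\sigma$. Put $J^0=\int_0^1K(\gamma_t,\cdot)\dot\gamma_t\,dt$. Since $V(\gamma_t)$ is strictly increasing, Laplace's method shows that $\langle J,J^0\rangle_\cH$ and $\|J^0\|_\cH^2$ are both asymptotic to $\sqrt{\pi\sigma}\int_0^1|\dot\gamma|$ as $\sigma\to0$. Hence $\|J\|_\cH^2\ge c\sqrt\sigma$ and $\kappa/\alpha\ge c\sqrt\sigma-C\sigma$, with constants independent of $\alpha$.

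(c) As $\sigma\to\infty$, both $\|J\|_\cH^2$ and $|J(m)|^2$ tend to $|z-m|^2$. \qed

\subsubsection{Proof of Corollary~\ref{cor:designs}}

(a) By the maximum principle, $\operatorname{Re}\hat w\ge0$ on the right half-plane, so the invertibility condition is automatic. On the imaginary axis, $\hat h=\hat w/(1+\hat w)$ satisfies
\[
\operatorname{Re}\hat h-|\hat h|^2=\frac{\operatorname{Re}\hat w}{|1+\hat w|^2}\ge0 .
\]
The integrable function $h(|u|)/2$ is continuous at $0$ and has Fourier transform $\operatorname{Re}\hat h\ge0$. Plancherel's theorem and Fourier inversion give $0<\int h^2\le h(0)/2=w(0)/2$. Hence $\kappa\ge\frac{w(0)}2(\|J\|_\cH^2-|J(m)|^2)>0$.

(b) This is immediate from the formula for $\kappa$.

(c) The matrix $\mathrm{Id}+\frac{\alpha}{1+s}\nabla^2V(m)$ is invertible for $\operatorname{Re}s\ge0$. We have $\sJ=\nabla V(z)-\nabla V(m)=0$ and, integrating by parts,
\[
\sI=\int_\R\Big(\frac{d}{dt}\nabla V(\gamma_t)\Big)\cdot(\gamma_t-m)\,dt=-\int_\R\nabla V(\gamma_t)\cdot\dot\gamma_t\,dt=-\Delta .
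\]
Thus $\kappa=-\alpha\Delta$. \qed

\subsection{Proof of Technical Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:orbit}}

Put $n=|\nabla V(x_s)|$, and let $\bar x$ be the gradient descent curve from $x_s$. By Gronwall's inequality, $|x-\bar x|\le C\delta$ and $|\nabla V(\bar x)|\asymp n$ on $[s,t]$. Thus
\[
V(x_t)\le V(\bar x_t)+Cn\delta+C\delta^2\le V(x_s)-cn^2+C\delta^2 .
\]
This proves (a), and with \eqref{eq:loj} the first claim in (b).

In a step as in (b), $V$ crosses an interval of length $cn^2$ on which $\mathfrak d\vee\delta^2\le Cn^2$, by \eqref{eq:loj}. So a primitive of $(\mathfrak d\vee\delta^2)^{-1}$, evaluated at $V$, drops by at least $c$. Its range on $\cC$ is $O(\log(1/\delta))$, which proves (b).

For the same reason, $\Psi(V)$ drops by at least $cn$ in such a step. In any other step, $n\le C\delta$ and $\Psi(V)$ rises by at most $C\delta$. Summing over steps with lengths in $[1,2]$ and using (a) proves (c). Part (d) follows from Gronwall's inequality on a bounded time interval and the strict contraction of the flow near $m$. \qed

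\subsubsection{Proof of Lemma~\ref{lem:shape}}

Every limit point of $x_{s_1}$ lies in $\partial\cW$. A point of $\partial\cW$ other than $z$ is not critical, so its descent curve enters $\cW$ at once and converges to $m$. By Lemma~\ref{lem:orbit}(d), a $\delta$-orbit starting near such a point cannot reach $\cN_2$. Hence $x_{s_1}\to z$. Also $x_{s_0}\to m$.

Shift time so that $0\in[s_0,s_1]$ and $v(x_0)=\Delta/2$, and normalize $\gamma$ in the same way. Along a subsequence $x_0$ converges. By Gronwall's inequality, on bounded parts of $[s_0,s_1]$ the path then approaches a nonconstant solution of $\dot y=\nabla V(y)$. Such a solution cannot reach $m$ or $z$ in finite time, so $s_0\to-\infty$ and $s_1\to\infty$. The limit is a complete orbit in $\overline\cW$. It joins two critical points, and must be $\gamma$.

Finally, Lemma~\ref{lem:orbit}(c) for the reversed path gives, for fixed $A>0$,
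\[
\limsup_{\eps\to0}\ c\int_{[s_0,s_1]\setminus[-A,A]}|\nabla V(x_t)|\,dt
\le\Psi(V(z))-\Psi(V(\gamma_A))+\Psi(V(\gamma_{-A}))-\Psi(V(m)).
\]
The right side tends to $0$ as $A\to\infty$, which gives convergence in $L^1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:descent}}

For the first claim it suffices, by iteration, to show that $\cB$ is visited or $\zeta$ occurs within time $C\ell$ with conditional probability $1-o(1)$. With that probability, $B$ oscillates by at most $\ell$ on every interval of length $2$ in this period. Then $X$ is a $\delta$-orbit until $\zeta$, with $\delta=4\phi$. The second claim already follows from Lemma~\ref{lem:orbit}(d), since $\delta^2=o(b)$.

Suppose that $\zeta$ does not occur in this period. By Lemma~\ref{lem:orbit}(b), within $C\ell$ unit steps $X$ comes within $C_0\delta$ of a critical point, first at a stopping time $s$. This point is not $m_2$, and if it is $m$ we are done. Suppose that it is $z$. Let $\mathbf n$ be a unit eigenvector of $\nabla^2V(z)$ for $-\mu$, and put $y_t=\mathbf n\cdot(X_t-z)$ and $N=\lceil\ell\rceil$.

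Suppose that $|X_{s+i}-z|<\phi\ell$ for $i=0,\dots,N$. Then $|X-z|\le C\phi\ell$ on $[s,s+N]$. By \eqref{eq:slow} and $\|F\|\le\phi$, on this interval
\[
dy_t=\big[\mu y_t+\mathbf n\cdot F_s(z)+O(\eps\ell^C)\big]dt+\sqrt{2\eps}\;\mathbf n\cdot dB_t .
\]
Since $e^{-\mu N}y_{s+N}=o(\sqrt\eps)$, variation of constants gives
\[
\sqrt{2\eps}\int_0^Ne^{-\mu t}\,\mathbf n\cdot dB_{s+t}=-y_s-\frac{1-e^{-\mu N}}{\mu}\,\mathbf n\cdot F_s(z)+o(\sqrt\eps).
\]
Given $\cF_s$, the left side is Gaussian with variance of order $\eps$. So this event has probability $o(1)$.

Otherwise, consider the first $i\le N$ with $|X_{s+i}-z|\ge\phi\ell$. By Lemma~\ref{lem:orbit}(a), at that time $|\nabla V|\asymp\phi\ell$ and $V\le V(z)+C\phi^2\ell$. One more step brings $V$ below $V(z)-c\phi^2\ell^2$, which is less than its minimum within $C_0\delta$ of $z$. By Lemma~\ref{lem:orbit}(b), $V$ then decreases until $X$ is within $C_0\delta$ of a critical point. This takes at most $C\ell$ steps, and the point must be $m$. \qed

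\subsubsection{Proof of Lemma~\ref{lem:climb}}

Fix an integer $n\ge0$. By \eqref{eq:slow}, from time $\varrho$ to $\zeta\wedge(\varrho+n+1)$ the force is bounded by
$f=\min\{\phi,\ \eps Z_\varrho+C\eps(n+1)\}$.
For a large constant $A$ and $0\le y\le\Delta$, put
\[
D(y)=b+y(\Delta-y),\qquad
\vartheta(y)=\frac{b}{2D(y)}+\frac{Af}{\sqrt{D(y)}},\qquad
\chi(y)=\int_0^y(1-\vartheta).
\]
Since $f^2\le b/\ell$, we have $\vartheta\le3/4$. Also $|\vartheta'|\le C\vartheta/b=o(\vartheta/\eps)$ and
$\chi(u)\ge u-Cb\ell-Cf\sqrt u$.

Let $\Phi=e^{\chi(v)/\eps}$. By It\^o's formula, the drift of $\Phi(X_t)$ divided by $\Phi(X_t)$ is
\[
\frac{1-\vartheta}{\eps}\big(-\vartheta|\nabla V|^2+F_t\cdot\nabla V\big)+(1-\vartheta)\tr\nabla^2V-\vartheta'|\nabla V|^2 .
\]
At points of $\cW$ with $b\le v\le\Delta-b$, \eqref{eq:loj} gives $D(v)\le C|\nabla V|^2$. For large $A$ it follows that $\vartheta|\nabla V|\ge2f$ and $\vartheta|\nabla V|^2\ge cb$, so the displayed expression is at most $-cb/\eps$. In $\cB$ it is at most $Cb/\eps$. Therefore
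\[
\Phi(X_{\varrho+t})\exp\Big(-\frac{Cb}{\eps}(t\wedge1)+\frac{cb}{\eps}(t-1)_+\Big)
\]
is a supermartingale when stopped at the earliest of $\varrho_u$, $\zeta$, $\varrho+n+1$ and the first visit to $\cB$ from time $\varrho+1$ on. Its initial value is at most $e^{b/\eps}$. Optional stopping gives
\[
\Prob(\text{direct climb},\ n\le\varrho_u-\varrho<n+1\mid\cF_\varrho)
\le\exp\Big(-\frac u\eps+\frac{Cb\ell}{\eps}+C\sqrt u\,Z_\varrho+C(n+1)-\frac{cb}{\eps}\,n\Big).
\]
Summing over $n\ge\lfloor s\rfloor$ proves \eqref{eq:climb}, because $b/\eps=\ell^{2p+3}$.

If $\varrho_u\le\zeta\wedge(\varrho+s)$, the last visit to $\cB$ before $\varrho_u$ lies in $[\varrho+i,\varrho+i+1)$ for some integer $i\le s$. There is then a direct climb from the first visit in that interval. A union bound and $Z\le\phi/\eps$ give \eqref{eq:climb2}. \qed

\subsubsection{Proof of Lemma~\ref{lem:small}}

\paragraph{Energy}
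Put $n_k=\osc_{[k,k+1]}B$. Let $\Omega_0$ be the event that $\sup_{t\le T}|g_t|\le A/\sqrt\eps$ and that every sum of $\lceil L\rceil$ consecutive values of $n_k^2$, starting at some $k\le T$, is at most $AL$. The $n_k$ are independent and sub-Gaussian, and $L\ge c/\eps$. By Chernoff's inequality, \eqref{eq:gauss} and a union bound, $\Prob(\Omega_0^c)\le e^{-1/\eps}$ for a large constant $A$.

On $[k,k+1]\subset[0,\zeta]$ the path is a $\delta_k$-orbit with $\delta_k=\phi+\sqrt{2\eps}\,n_k$. Summing Lemma~\ref{lem:orbit}(a), and using that $V$ is bounded on $\cC$, gives $\int_I|\nabla V(X)|^2\le C+C\sum_k\delta_k^2\le CL\phi^2$ on $\Omega_0$. This is \eqref{eq:energy}.

\paragraph{Leaving the Compact Set}
Before $\zeta$, the drift of $e^{V(X)/(2\eps)}$ is negative where $V\ge V(z)+1$, and is at most $C\eps^{-1}e^{(V(z)+1)/(2\eps)}$ elsewhere. Hence
\[
\Prob(\zeta\le T,\ X_\zeta\in\partial\cC)\le(1+CT/\eps)\,e^{-(2\Delta+3)/(2\eps)}\to0 .
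\]

\paragraph{Time Near the Saddle}
Let $\mathcal S$ be the ball of radius $\eps^{1/8}$ around $z$, and choose $u=\Delta-C\eps^{1/4}$ so that $v>u$ on $\mathcal S$. We claim that, with probability $1-o(1)$, for every integer $k\le T$ the time spent in $\mathcal S$ during $[k,k+L+1]\cap[0,\zeta]$ is at most $\eps^{-7/8}$.

Let $\varrho$ be the first visit to $\cB$ at or after $(k-\eps^{-2})_+$. By Lemma~\ref{lem:descent}, we may discard the event that $X$ meets $\mathcal S$ before its first visit to $\cB$ and before $\zeta$. We may also discard the event that $\varrho>k$ for some $k$ with $\eps^{-2}\le k<\zeta$, since $Te^{-c\eps^{-2}/\ell}\to0$.

A failure at $k$ now requires two things. First, $X$ reaches level $u$ within time $s=\eps^{-2}+L+1$ of $\varrho$. By \eqref{eq:climb2}, this has probability at most $\exp(-\Delta/\eps+C\eps^{-3/4})$. Second, $X$ then either avoids $\cB$ for time $\eps^{-7/8}$, or returns to $\cB$ and reaches level $u$ again within time $s$. By Lemma~\ref{lem:descent} and \eqref{eq:climb2}, this has conditional probability at most $\exp(-c\eps^{-7/8}/\ell)$. Summing over $k\le T$ proves the claim.

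\paragraph{The Force}
Work on $\Omega_0$ and on the event of the claim, at times up to $\zeta\wedge T$. On $\cC\setminus(\cN_2\cup\mathcal S)$ we have $|x-m|\le C\eps^{-1/8}|\nabla V(x)|$. For every interval $I$ as in \eqref{eq:energy}, therefore,
\[
\frac1L\int_I|Y_s|^2ds\le C\eps^{-1/4}\phi^2+C\eps^{1/8}=o(1).
\]
Now use \eqref{eq:conv}--\eqref{eq:G}, \eqref{eq:energy} and Cauchy--Schwarz. They give first $|G|\le C\phi$ and $\|R\|=o(\phi)$. Since $|U|\le\|R\|+C|Y||G|$, they then give $|h_L*U|=o(\phi)$. Finally $\eps|g|\le A\sqrt\eps$ and $|h_L*dY|\le C/L$, so $|G|=o(\phi)$ and $\|F\|=o(\phi)$. Thus $\|F\|$ does not reach $\phi$ by time $\zeta\wedge T$. \qed

\subsubsection{Proof of Lemma~\ref{lem:typical}}

Write $\Lambda_n=[j-nt_*,j]$. By Lemma~\ref{lem:descent}, on $\{j<\zeta\}$ the path visits $\cB$ during the $\eps^{-2}$ units of time before $\Lambda_4$, except with probability $2e^{-c\eps^{-2}/\ell}$. Applying \eqref{eq:climb2} from the first such visit gives
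\begin{align}
\Prob(j<\zeta,\ X_s\notin\cN_1\text{ for some }s\in\Lambda_4)&\le e^{-c/\eps},\label{eq:coarse}\\
\Prob\big(j<\zeta,\ \sup\nolimits_{\Lambda_4}|Y|>\sqrt\eps S\big)&\le e^{-cS^2}.\label{eq:fine}
\end{align}
Below, each convolution shortens the interval of validity by $t_*$, as explained after \eqref{eq:conv}.

(a) Suppose that $j<\zeta$, that $\Omega_0$ holds, and that $X\in\cN_1$ on $\Lambda_4$. Then $|Y|\le C|\nabla V(X)|$ on $\Lambda_4$. By \eqref{eq:energy} and \eqref{eq:conv}--\eqref{eq:psi}, $|G|\le C\phi$ and $\|R\|\le C\phi^2$ on $\Lambda_3$. Hence $|(h_L*U)_j|\le C\phi^2$, and \eqref{eq:G} gives $Z_j\le C|g_j|+\ell^C$. The rest of $\{j<\zeta\}$ has probability at most $e^{-c/\eps}$ by \eqref{eq:coarse}, and there $Z_j\le\phi/\eps=o(1/\eps)$. With \eqref{eq:gauss}, this proves (a).

(b) Define the matrix-valued martingale
\[
N_t=\sqrt{2\eps}\int_{j-2t_*}^t\one_{\{|Y_s|\le\sqrt\eps S\}}\,Y_s\,dB_s^\top .
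\]
Let $\cG_j$ be the event that $j<\zeta$, that $|Y|\le\sqrt\eps S$ and $|g|\le S$ on $\Lambda_4$, and that $|N|\le\eps S^2\sqrt{t_*}$ on $\Lambda_2$. The probability bound follows from \eqref{eq:fine}, \eqref{eq:gauss} and the exponential martingale inequality.

Work on $\cG_j$. By \eqref{eq:conv}--\eqref{eq:psi}, on $\Lambda_3$ we have $|G|\le C\sqrt\eps S$ and $\|R\|+|U|\le C\eps S^2$. Then \eqref{eq:G} gives
\begin{equation}\label{eq:medium}
|G|+\|F\|\le C\eps S^2\qquad\text{on }\Lambda_2 .
\end{equation}
In particular, $Z_j\le CS^2$.

We now show that the repulsive term cancels. Put $H=\nabla^2V(m)$ and $\Sigma_t=Y_tY_t^\top-\eps H^{-1}$. By It\^o's formula and \eqref{eq:medium}, on $\Lambda_2$
\[
(H\Sigma_t+\Sigma_tH)\,dt=-d(Y_tY_t^\top)+dN_t+dN_t^\top+O(\eps^{3/2}S^3)\,dt .
\]
The linear map $\Sigma\mapsto H\Sigma+\Sigma H$ is invertible. Integrating against $w_L$ and using \eqref{eq:conv} gives, on $\Lambda_1$,
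\[
|w_L*\Sigma|\le C\Big(\frac{\eps S^2}{L}+\frac{\eps S^2\sqrt{t_*}}{L}+\eps^{3/2}S^3\Big)=o(\eps).
\]
On the other hand, Taylor expansion at $m$ gives, on $\Lambda_4$ and uniformly in $x$,
\[
\psi(x,X_t)_i=-\sum_{k,l}\partial_{y_l}\sK_{ik}(x,m)\,(H\Sigma_t)_{kl}+O(\eps^{3/2}S^3).
\]
Hence $\sup_x|R_t(x)|=o(\eps)$ on $\Lambda_1$. With \eqref{eq:medium}, this gives $|U|=o(\eps)$ on $\Lambda_1$. Also $|(h_L*dY)_j|\le C\sqrt\eps S/L=o(\eps)$. By \eqref{eq:split} and \eqref{eq:G},
\[
F_j(x)=-\eps\,\sK(x,m)\,g_j+o(\eps).
\]

Finally, let $t\in[j,j+2S]$. Bounded variation gives $\int_0^\infty|w(u+(t-j)/L)-w(u)|\,du\le CS/L$, and $|\xi(x,X_s)|\le C\sqrt\eps S$ on $\Lambda_4$. The integral in the statement therefore differs from $F_j(x)$ by $O(\sqrt\eps S^2/L)=o(\eps)$. \qed

\end{document}
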